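# On Low-Rank Reductions That Can Be Updated Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updating a truncated SVD with new documents agrees with recomputing it only for special collections. We determine the reductions for which the two always agree. We consider rules that replace the Gram matrix $AA^T$ of an arbitrary real matrix with $m$ rows by a positive semidefinite matrix of rank at most $k$. The rule must not increase the Gram matrix in the Loewner order, and must leave matrices of rank at most $k$ unchanged. For $m\ge k+2$, every such rule that commutes with adding documents is, on positive definite matrices, the Nyström approximation with a fixed test matrix. No linearity or continuity is assumed, and singular inputs are classified as well. For $k\ge2$, the classification also covers the order-independent updating algorithms with the same two properties. It follows that, for $m\ge k+2$, the deterministic rules of this kind have unbounded relative error, and that Gaussian sketching is minimax among the randomized ones for target ranks up to $k-2$. Without the Loewner condition, deterministic exact updating with bounded nuclear-norm error relative to the best rank-$r$ approximation is impossible for $k=r\le m-2$, but possible with $k=O(r)$.

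## 1. Introduction

Latent semantic indexing (LSI) stores a term-document matrix $A\in\mathbb R^{m\times n}$ through its best rank-$k$ approximation $\mathrm{best}_k(A)$. When new documents $D$ arrive, the index should be revised without returning to the old ones. Simon and Zha [14] compute $\mathrm{best}_k([\mathrm{best}_k(A),D])$ and support this choice with two results about the reduction $T=\mathrm{best}_k$. The first [14, Theorem 3.3] holds for all $A$ and $D$:
$$\sigma_i([T(A),D])\le\sigma_i([A,D]),\qquad i=1,2,\ldots\tag{1.1}$$
The second [14, Theorem 3.5] assumes that $[A,D]^T[A,D]$ is a positive semidefinite matrix of rank $k$ plus a positive shift:
$$T([T(A),D])=T([A,D]).\tag{1.2}$$
For other collections the index can depend on its history, and the experiments in [14] report different precisions for different batch sizes. The older method of [3] is insensitive to the batching of new documents, but it ignores their components outside the initial subspace. Later work estimates the discrepancy in (1.2) [2, 17], or changes the truncation so that the accumulated error is controlled [6].

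Here we keep the collection arbitrary and let the reduction vary. *Which reductions satisfy both (1.1) and (1.2) for all $A$ and $D$?* One answer is familiar. Fix a test matrix $\Omega$ and project the rows of $A$ onto the row space of $\Omega^TA$. This is the randomized SVD [9] of $A^T$, whose Gram matrix is the Nyström approximation used for streaming data in [15]. We prove that, among reductions that act on $AA^T$ and preserve matrices of rank at most $k$, this is the only answer on positive definite inputs when $m\ge k+2$. A second mechanism, subtracting a shift, occurs when $m=k+1$.

Identity (1.2) is an analogue of Plott's path independence for choice functions [13]. Ganguly [5] and Li, Nguyen and Woodruff [11] reduce streaming algorithms that support deletions to linear sketches, and Lemma 3.1 adapts their lattice idea to additions alone. Those reductions do not determine which sketch occurs. That is done in Lemma 3.2, a converse to the extremal property of shorted operators [1] in the spirit of Kadison's antilattice theorem [10]. Epperly and Webber [4] found the optimal random test matrix for the Nyström approximation. Our classification extends their lower bound from test matrices to all rules of the above kind.

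Section 2 defines the updating rules and relates them to order independence. Section 3 contains the classification, and Section 4 its consequences for accuracy. Section 5 examines what happens without (1.1), including the case of term weight corrections. Section 6 lists some open questions.

## 2. Exact Updating Rules

Let $\mathbb S$ be the space of real symmetric $m\times m$ matrices, $\mathbb S_+$ its positive semidefinite cone, and $\mathcal R_k$ the matrices in $\mathbb S_+$ of rank at most $k\ge1$. For a subspace $W\subseteq\mathbb R^m$, let $\mathbb S(W)$ consist of the symmetric matrices with range in $W$. We write $\|\cdot\|_*$ for the nuclear norm and put $\tau_r(M)=\sum_{i>r}\lambda_i(M)$. Thus $\tau_r(AA^T)=\|A-\mathrm{best}_r(A)\|_F^2$.

The term vectors and singular values of an index $\hat A$ are encoded by $\hat A\hat A^T$, and appending $D$ adds $DD^T$. We therefore call any map $f:\mathbb S_+\to\mathbb S_+$ a *rule*. It has *rank $k$* if its values lie in $\mathcal R_k$. Three properties are of interest.

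1. The rule is **exact** if $f(f(M)+N)=f(M+N)$ for all $M,N\in\mathbb S_+$.
2. It is **dominated** if $f(M)\preceq M$ for all $M$.
3. A rule of rank $k$ is **faithful** if $f(M)=M$ for all $M\in\mathcal R_k$.

Exactness is (1.2) for Gram matrices. Domination is equivalent to (1.1): it implies $\lambda_i(f(M)+N)\le\lambda_i(M+N)$, and the converse follows from $\lambda_1(X+tvv^T)-t\to v^TXv$ for unit $v$ as $t\to\infty$. Term updating is covered by transposition.

For a subspace $\mathcal G\subseteq\mathbb S$, call $(M+\mathcal G)\cap\mathbb S_+$ the *slice* through $M$. If every slice has a least element in the Loewner order, then selecting it defines an exact dominated rule. There are two basic examples.

**Sketching.** Let the columns of $\Omega$ be a basis of $W^\perp$, so that $\mathbb S(W)=\{H\in\mathbb S:H\Omega=0\}$. Put
$$M\langle\Omega\rangle=M\Omega(\Omega^TM\Omega)^+\Omega^TM=M^{1/2}\Pi M^{1/2},$$
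where $\Pi$ is the orthogonal projector onto the range of $M^{1/2}\Omega$. This matrix depends only on $M\Omega$, satisfies $M\langle\Omega\rangle\Omega=M\Omega$, and lies below $M$. Hence it is the least element of the slice for $\mathcal G=\mathbb S(W)$. It increases with the range of $\Omega$, and it equals $M$ when $\operatorname{rank}(\Omega^TM\Omega)=\operatorname{rank}M$.

The corresponding index is $T(A)=AA^T\Omega(\Omega^TAA^T\Omega)^+\Omega^TA$. It depends only on $AA^T\Omega$ and $\Omega^TA$, and both are preserved by $T$. So (1.2) holds in full, document vectors included.

**Shifting.** Let $0\ne E\succeq0$ and $\mathcal G=\mathbb RE$. The least element is $M-tE$, with $t$ as large as semidefiniteness allows. For $E=I$ and $m=k+1$ this is the shrinking step of Frequent Directions [6].

Exactness can also be deduced from the behavior of an algorithm. An *updating algorithm* is a map $F:\mathcal R_k\times\mathbb R^m\to\mathcal R_k$, started at zero and applied to one document at a time. It is faithful if $F(X,a)=X+aa^T$ whenever $X+aa^T\in\mathcal R_k$, and dominated if always $F(X,a)\preceq X+aa^T$. The SVD update has both properties. With $k=2$, it maps the documents $5e_1,4e_2,3e_3,3e_3$ to $\operatorname{diag}(25,16,0)$, and maps them in reverse order to $\operatorname{diag}(25,0,18)$.

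**Theorem 2.1.** *Let $k\ge2$ and let $F$ be faithful. Its output on every collection of $k+2$ documents is independent of their order if and only if $F(X,a)=f(X+aa^T)$ for a faithful exact rule $f$ of rank $k$. In that case its output on any $A$ is $f(AA^T)$, and $f$ is dominated if $F$ is.*

*Proof.* Given such an $f$, induction shows that the output is $f(AA^T)$.

Conversely, every $X\in\mathcal R_k$ is the output on some $k$ documents. Hence $F(F(X,a),b)=F(F(X,b),a)$, and the output on any $A$ is invariant under column permutations. By faithfulness and $k\ge2$, it is also invariant under orthogonal transformations of the first two columns. These operations generate the orthogonal group. Zero columns have no effect, so the output is a function $f(AA^T)$, and $f$ is faithful.

A factor of $M$ and a $k$-column factor of $f(M)$ lead to the same state. Continuing both with a factor of $N$ proves exactness. The same observation gives $F(X,a)=f(X+aa^T)$. Domination follows by induction on the number of documents. ∎

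The restriction $k\ge2$ is needed. For $k=1$, one can totally order the lines in $\mathbb R^m$ and retain just the documents on the highest line seen so far.

## 3. Classification of the Exact Rules

The *discard space* of a rule is
$$\mathcal G=\operatorname{span}\{M-f(M):M\in\mathbb S_+\}.$$
We first show that an exact rule is constant along $\mathcal G$, up to bounded displacements.

**Lemma 3.1.** *For every exact rule there is $\beta>0$ with the following property. If $M_1,M_2\succeq\beta I$ and $M_2-M_1\in\mathcal G$, then $f(M_1)=f(M')$ for some $M'\succeq0$ with $\|M'-M_2\|_2\le\beta$.*

*Proof.* Choose a basis $H_i=B_i-f(B_i)$ of $\mathcal G$, and choose $\beta_1>0$ such that $B_i,f(B_i)\preceq\beta_1I$ for all $i$. For $N\succeq\beta_1I$, exactness gives
$$f(N-H_i)=f\big(f(B_i)+(N-B_i)\big)=f(N),$$
$$f(N+H_i)=f\big(B_i+(N-f(B_i))\big)=f(N).$$
Put $\beta=\beta_1+\sum_i\|H_i\|_2$ and write $M_2-M_1=\sum_ix_iH_i$. As $\theta$ runs from $0$ to $1$, round $\theta x_i$ toward zero to an integer $z_i$, making simultaneous changes one at a time.

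The matrices $M_1+\sum_iz_iH_i$ remain within $\beta-\beta_1$ of the segment $[M_1,M_2]$, so they all dominate $\beta_1I$. Consecutive ones differ by some $\pm H_i$ and therefore have the same image under $f$. Take $M'$ to be the last. ∎

**Lemma 3.2.** *Let $\mathcal G\subseteq\mathbb S$ be a subspace such that every slice through a positive definite matrix has a least element. Then $\mathcal G=\mathbb RE$ for some $E\succeq0$, or $\mathcal G=\mathbb S(W)$ for some subspace $W$.*

*Proof.* The idea is to identify $\mathcal G\cap\mathbb S_+$ with a full semidefinite cone, and then to show that its extreme rays have rank one. Below, "null" means of Lebesgue measure zero, and $H|_K$ is the quadratic form of $H$ restricted to $K$.

Choose $c$ so that the set $\mathcal P$ of positive definite matrices whose least element has nullity $c$ is not null. Let $\mathcal M$ be the manifold of positive semidefinite matrices of nullity $c$. Its tangent space at a matrix with kernel $K$ is $\{N:N|_K=0\}$, which has codimension $c(c+1)/2$. Consider
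$$\psi:\mathcal M\times\mathcal G\to\mathbb S,\qquad\psi(X,H)=X+H.$$
Its derivative at $(X,H)$ is onto exactly when restriction maps $\mathcal G$ onto the quadratic forms on $\ker X$. By Sard's theorem we may remove a null set from $\mathcal P$ so that this holds for the least element $X$ of every remaining slice. Call the kernels of these least elements *good*.

Let $K=\ker X$ be good, and choose $E\in\mathcal G$ with $E|_K$ positive definite. If $H\in\mathcal G$ and $H|_K\succ0$, then $X+\varepsilon H\succ0$ for small $\varepsilon>0$. Since $X$ is least, $H\succeq0$. Applying this to $H+\delta E$ and letting $\delta\downarrow0$, we obtain
$$H\succeq0\iff H|_K\succeq0\qquad(H\in\mathcal G).\tag{3.1}$$
In particular $H|_K=0$ forces $H=0$. Restriction is therefore a linear isomorphism taking $\mathcal G\cap\mathbb S_+$ onto the semidefinite forms on $K$, and $\dim\mathcal G=c(c+1)/2$. This settles the case $c\le1$.

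Let $c\ge2$, and let $H$ span an extreme ray of $\mathcal G\cap\mathbb S_+$. Then $H|_K$ has rank one for every good $K$. Suppose that $\operatorname{rank}H\ge2$. The $c$-dimensional subspaces on which $H$ has rank at most one then form a proper algebraic subset of the Grassmannian, which is null.

The kernel map from $\mathcal M$ to the Grassmannian is a submersion. Hence the matrices with good kernel form a null set $\mathcal N\subset\mathcal M$. Because $\mathcal M\times\mathcal G$ and $\mathbb S$ have the same dimension, $\psi(\mathcal N\times\mathcal G)$ is null. But it contains $\mathcal P$, a contradiction. So every extreme ray has rank one.

Fix a good $K$ and $E$ as above. By the isomorphism, $E$ is a sum of $c$ extreme elements, so its range $W$ has dimension at most $c$. For any $H\in\mathcal G$, (3.1) gives $tE\pm H\succeq0$ for large $t$, and hence $H\in\mathbb S(W)$. Comparing dimensions gives $\mathcal G=\mathbb S(W)$. ∎

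**Theorem 3.3.** *Let $f$ be exact and dominated. Its discard space is $\mathbb RE$ with $E\succeq0$, or $\mathbb S(W)$. For every $M\succ0$, the matrix $f(tM)/t$ converges as $t\to\infty$ to the least element of the slice through $M$.*

*If $f$ also has rank $k\le m-2$, the discard space is $\mathbb S(W)$ with $\operatorname{codim}W\le k$. Thus there is a fixed $\Omega$ with at most $k$ columns such that*
$$f(tM)/t\longrightarrow M\langle\Omega\rangle\qquad\text{for all }M\succ0.\tag{3.2}$$

*Proof.* The matrices $f(tM)/t$ are bounded and lie in the slice through $M$. Let $X$ be a limit point, and let $M_2\succ0$ belong to the slice. For large $t$, Lemma 3.1 and domination give $f(tM)\preceq tM_2+\beta I$. Hence $X\preceq M_2$.

Positive definite matrices are dense in this slice, so $X$ is its least element. This proves convergence, and Lemma 3.2 applies.

If $f$ has rank $k\le m-2$, then $\mathbb S_+\subseteq\mathcal R_k+\mathcal G$, where $\mathcal R_k$ is a finite union of manifolds of codimension at least three. Thus $\dim\mathcal G\ge3$, and $\mathcal G=\mathbb S(W)$. Finally $M\langle\Omega\rangle$ has rank $\operatorname{codim}W$ and is a limit of matrices in $\mathcal R_k$. ∎

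For faithful rules the limit can be removed and all inputs can be described. Call a family $\mathcal G_V\subseteq\mathbb S(V)$, indexed by the subspaces $V\subseteq\mathbb R^m$, *admissible* if $\mathcal G_V\subseteq\mathcal G_{V'}$ whenever $V\subseteq V'$, and
$$\mathcal G_V=\begin{cases}0,&\dim V\le k,\\ \mathbb RE_V\ \text{ with }0\ne E_V\succeq0,&\dim V=k+1,\\ \mathbb S(W_V)\ \text{ with }\dim W_V=\dim V-k,&\dim V\ge k+2.\end{cases}$$

If $M\succeq0$ has range $V$, then $M+\mathcal G_V$ contains exactly one member of $\mathcal R_k$, and that member lies below $M$. The first case is trivial. In the second, the slice is a half-line and only its endpoint is singular on $V$. In the third, work inside $V$ and let $\Omega$ be a basis of the orthogonal complement of $W_V$. Any $X\in\mathcal R_k$ with $X\Omega=M\Omega$ has $\operatorname{rank}(\Omega^TX\Omega)=k$, so $X=X\langle\Omega\rangle=M\langle\Omega\rangle$.

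**Theorem 3.4.** *A rule of rank $k$ is exact, dominated and faithful if and only if there is an admissible family such that, for every $M\succeq0$, $f(M)$ is the member of $\mathcal R_k$ in $M+\mathcal G_{\operatorname{range}M}$. In particular, if $m\ge k+2$, every such rule has a fixed $\Omega\in\mathbb R^{m\times k}$ of rank $k$ with*
$$f(M)=M\Omega(\Omega^TM\Omega)^{-1}\Omega^TM\quad\text{whenever }\Omega^TM\Omega\text{ is nonsingular}.\tag{3.3}$$

*Proof.* Let $f$ have the three properties. By domination it restricts to a rule on each subspace $V$. Let $\mathcal G_V$ be the discard space of that restriction. The family is increasing, and $\mathcal G_V=0$ exactly when $\dim V\le k$.

Suppose $\dim V>k$, and work inside $V$. By Theorem 3.3, it remains to show that $\mathcal G_V=\mathbb S(W)$ forces $\operatorname{codim}W\ge k$. Assume the codimension is smaller. Take $\beta$ from Lemma 3.1, put $X=f(\beta I)$, and choose $N\succeq0$ so that $X+N$ has rank exactly $k$. The range of $X+N$ contains a nonzero $v\in W$. Faithfulness, exactness, Lemma 3.1 and domination give, for all $t\ge0$,
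$$X+N+tvv^T=f(\beta I+N+tvv^T)\preceq N+2\beta I.$$
This is impossible. The family is therefore admissible, and $f(M)$ is the stated matrix by uniqueness.

Conversely, a rule defined by an admissible family is faithful and dominated. Let $V$ be the range of $M+N$. The ranges of $M$ and $f(M)+N$ lie in $V$, so both $M-f(M)$ and $f(M)+N-f(f(M)+N)$ belong to $\mathcal G_V$. Hence $f(f(M)+N)$ is the member of $\mathcal R_k$ in $M+N+\mathcal G_V$, which is $f(M+N)$.

For (3.3), let $\Omega$ be a basis of $W_{\mathbb R^m}^\perp$. Then $f(M)\Omega=M\Omega$ for every $M$, and the uniqueness argument above applies. ∎

Admissible families exist. Fix an ordered basis $\omega_1,\ldots,\omega_m$. For $\dim V>k$, let
$$\mathcal G_V=\mathbb S\big(V\cap\{\omega_1,\ldots,\omega_j\}^\perp\big),\tag{3.4}$$
where $j$ is the first index at which the intersection has codimension $k$ in $V$. Enlarging $V$ cannot increase $j$, so the family is increasing. Its rule satisfies (3.3) with $\Omega=[\omega_1,\ldots,\omega_k]$.

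Combining Theorems 2.1 and 3.4 gives the algorithmic form of the result.

**Corollary 3.5.** *Let $2\le k\le m-2$. A faithful dominated updating algorithm either gives different outputs for two orderings of some $k+2$ documents, or computes $(AA^T)\langle\Omega\rangle$ for one fixed $\Omega\in\mathbb R^{m\times k}$ on every $A$ of rank $m$.*

## 4. Accuracy of the Exact Rules

We measure a dominated rule by the discarded energy $\operatorname{tr}(M-f(M))$. This equals $\|A-\hat A\|_F^2$ when $\hat A$ is obtained by orthogonally projecting the rows of $A$ and $\hat A\hat A^T=f(AA^T)$. A *randomized rule* is a rule drawn once, independently of the data, with $f(M)$ jointly measurable in the seed and $M$.

We use the following result [4, Theorem 3.6]. If $r+2\le k\le m$ and $\Omega\in\mathbb R^{m\times k}$ is standard Gaussian, then
$$\sup_M\frac{\mathbb E\operatorname{tr}(M-M\langle\Omega\rangle)}{\tau_r(M)}=\rho:=\frac{m-k}{m-r}\Big(1+\frac r{k-r-1}\Big).\tag{4.1}$$
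The supremum is the same over all $M\succeq0$ of rank greater than $r$ and over all $M\succ0$.

**Theorem 4.1.** *Let $k\le m-2$, and consider exact dominated rules of rank $k$, faithful or not.*

*(a) For each deterministic rule, $\operatorname{tr}(M-f(M))/\tau_1(M)$ is unbounded over $M\succ0$.*

*(b) Let $1\le r\le k-2$. The least $C$ for which some randomized rule satisfies $\mathbb E\operatorname{tr}(M-f(M))\le C\tau_r(M)$ for all $M\succeq0$ is $\rho$. It is attained by (3.4) with a Gaussian basis.*

*Proof.* (a) Take $\Omega$ from (3.2) and a unit vector $v$ with $\Omega^Tv=0$. For $M=I+\theta vv^T$ we have $M\Omega=\Omega$, so $M\langle\Omega\rangle v=0$. The ratio at $tM$ therefore has limit at least $\theta/(m-1)$. Here $\theta>0$ is arbitrary.

(b) For fixed $M$, the rule (3.4) with a Gaussian basis almost surely returns $M\langle\Omega\rangle$. So (4.1) gives the upper bound.

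For the lower bound, fix $M\succ0$ and let $M_U=UMU^T$, with $U$ Haar orthogonal. For each realization of $f$, extend the matrix in (3.2) to a matrix $\Omega'$ with $k$ independent columns. Then
$$\lim_{t\to\infty}t^{-1}\operatorname{tr}(tM_U-f(tM_U))\ge\operatorname{tr}(M_U-M_U\langle\Omega'\rangle).$$
The range of $U^T\Omega'$ is uniformly distributed. Thus the mean of the right side over $U$ is the Gaussian expectation in (4.1), whatever $\Omega'$ is. Tonelli's theorem and Fatou's lemma show that this expectation is at most $C\tau_r(M)$. Hence $C\ge\rho$. ∎

The inputs in (a) are themselves of low-rank-plus-shift form, and in the limit the rule loses their dominant direction completely.

For comparison, Frequent Directions with stored rank $k$ is deterministic and dominated, and discards at most $(1+r/(k-r+1))\tau_r(M)$ [6]. As $m\to\infty$, $\rho$ tends to $1+r/(k-r-1)$. In this limit, an exact dominated rule needs randomness and exactly two additional vectors to match that guarantee.

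## 5. Rules That Are Not Dominated

Without domination we measure the error by $\|M-f(M)\|_*$. If the stored rank equals the target rank, a topological obstruction remains.

**Lemma 5.1.** *Let $\Lambda$ be a closed connected manifold of dimension at least two with a connected double cover. The product of $\mathbb R^a$ with the open cone over $\Lambda$ is not a manifold, with or without boundary, near the origin.*

*Proof.* With $\mathbb Z_2$ coefficients, the local homology at the origin is the reduced homology of $\Lambda$, shifted by $a+1$. The latter is nonzero in degree one and in the top degree. At a point of a manifold with boundary, local homology is nonzero in at most one degree. ∎

**Theorem 5.2.** *If $m\ge k+2$, no deterministic exact rule of rank $k$ satisfies $\|M-f(M)\|_*\le C\tau_k(M)$ for all $M\succeq0$ with a finite $C$.*

*Proof.* Suppose one does, and let $\pi:\mathbb S\to\mathbb S/\mathcal G$ be the quotient map. Then $\pi(\mathcal R_k)=\pi(\mathbb S_+)$ is convex.

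Let $X_1,X_2\in\mathcal R_k$ have the same image. Apply Lemma 3.1 to $M_i=tX_i+\beta I$. Both $\tau_k(M_1)$ and $\tau_k(M')$ are at most $2m\beta$, so the matrix $f(M_1)=f(M')$ stays within a bounded distance of both $tX_1$ and $tX_2$. Letting $t\to\infty$ gives $X_1=X_2$.

Thus the linear map $\pi$ is injective on the closed cone $\mathcal R_k$, and by homogeneity it is proper there. It follows that $\mathcal R_k$ is homeomorphic to a closed convex set, which is a manifold with boundary.

Near $\operatorname{diag}(I_{k-1},0)$, however, a matrix belongs to $\mathcal R_k$ exactly when its Schur complement is positive semidefinite of rank at most one. Locally, $\mathcal R_k$ is therefore a Euclidean space times the cone over $\mathbb{RP}^{m-k}$. This contradicts Lemma 5.1. ∎

For $m=k+1$ the projective space is a circle, and shifting by $I$ achieves $C=k+1$. For the term weight corrections of [14], even this exception disappears.

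**Theorem 5.3.** *Let $1\le k<\min(m,n)$. No map $T$ from $\mathbb R^{m\times n}$ to the matrices of rank at most $k$ has all of the following properties:*

1. *It fixes the matrices of rank at most $k$.*
2. *It satisfies $\|T(A)\|_F\le C\|A\|_F$ for a finite $C$.*
3. *It satisfies $T(T(A)+\Delta)=T(A+\Delta)$ for every $A$ and every $\Delta$ with one nonzero row.*

*Proof.* By induction on rows, the last identity holds for all $\Delta$. Hence $T(A)=T(A')$ implies $T(A+\Delta)=T(A'+\Delta)$, and the fibers of $T$ are the cosets of the additive group $G=T^{-1}(0)$. The norm bound becomes
$$\|T(A)\|_F\le C\operatorname{dist}(A,G).$$
It shows that $G$ is closed. It also shows that the continuous bijection from the matrices of rank at most $k$ to the manifold $\mathbb R^{m\times n}/G$ is proper, and so is a homeomorphism.

At a matrix of rank $k-1$, the Schur complement identifies the former set locally with a Euclidean space times the cone over $(S^{m-k}\times S^{n-k})/\{\pm1\}$. Lemma 5.1 gives a contradiction. ∎

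We now show that domination cannot be omitted from Theorem 4.1(a). The construction combines a null space argument [12] with a quotient property in the spirit of [16]. The additional difficulty is that every coset must contain a *positive semidefinite* representative of *low rank*.

**Theorem 5.4.** *There is an absolute constant $C$ such that, for all $m,r\ge1$ and $k\ge Cr$, some deterministic exact rule of rank $k$ satisfies $\|M-f(M)\|_*\le C\tau_r(M)$ for all $M\succeq0$.*

*Proof.* Put $\ell=Kr$, where $K$ is a large absolute integer, and assume $k\ge4\ell$. If $m\le4\ell$, use the identity rule. Otherwise let $p=144rm$ and let $\Omega$ consist of the first $\ell$ coordinate vectors. Throughout, $Y$ denotes an $m\times\ell$ matrix with $\Omega^TY=0$.

We first find a linear map $L:\mathbb S\to\mathbb R^p$ with four properties.

- (i) $4\sqrt r\|H\|_F\le\|H\|_*$ for $H\in\ker L$.
- (ii) $\|LR\|_2\le5$ if $\|R\|_2\le1$ and $\|R\|_*\le2\ell$.
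- (iii) $\|L(R-\Omega\Omega^T)\|_2\le\gamma:=1/360$ if $\|R\|_2\le1$ and $\|R\|_*\le r$.
- (iv) The set $\{L(\Omega Y^T+Y\Omega^T):\|Y\|_2\le1\}$ contains the ball of radius $1/3$ about zero.

Take $L=\Gamma/(\ell\sqrt m)$, where the rows of $\Gamma$ are independent standard Gaussian vectors of $\mathbb S$ with its trace inner product. For a compact set $\mathcal T\subset\mathbb S$, let $w=\mathbb E\max_{x\in\mathcal T}\langle g,x\rangle$, with $g$ standard Gaussian, and $b=\max_{x\in\mathcal T}\|x\|_F$. Gordon's inequalities [7, 8] state that
$$\mathbb E\max_{x\in\mathcal T}\|\Gamma x\|_2\le w+b\sqrt p,\qquad \mathbb E\min_{\|y\|_2=1}\max_{x\in\mathcal T}\langle y,\Gamma x\rangle\ge w-b\sqrt p.$$
For $\mathcal T$ in the unit sphere they also give $\mathbb E\min_{x\in\mathcal T}\|\Gamma x\|_2\ge\sqrt{p-1}-w$. Each of these random variables is $b$-Lipschitz in $\Gamma$, and so has variance at most $b^2$. It is within $3b$ of its mean with probability at least $8/9$.

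We apply this four times, using $\mathbb E\|g\|_2\le2\sqrt m$ and $\sqrt p+3\le15\sqrt{rm}$.

- For (i), the set $\{\|H\|_F=1,\ \|H\|_*\le4\sqrt r\}$ has $w\le8\sqrt{rm}<\sqrt{p-1}-3$, so it misses $\ker L$.
- For (ii), $w\le4\ell\sqrt m$ and $b\le\sqrt{2\ell}$. The resulting bound is $4+15\sqrt{2/K}$.
- For (iii), $w\le2r\sqrt m$ and $b\le2\sqrt\ell$. The resulting bound is $2/K+30/\sqrt K$.
- For (iv), the set of matrices $\Omega Y^T+Y\Omega^T$ has $b=\sqrt{2\ell}$. Its $w$ is $\sqrt2$ times the expected nuclear norm of an $(m-\ell)\times\ell$ standard Gaussian matrix. The expected least singular value of that matrix is at least $\sqrt{m-\ell}-\sqrt\ell$, so $w\ge\ell\sqrt m/2$. The convex set in (iv) thus has support function at least $1/2-15\sqrt{2/K}$ on unit vectors.

For large $K$, all four properties hold together with positive probability. Fix such an $L$.

Next let $R$ be as in (iii). We solve $L((\Omega+Y)(\Omega+Y)^T)=LR$ by iteration. Start with $Y_0=0$, and put
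$$e_j=LR-L\big((\Omega+Y_j)(\Omega+Y_j)^T\big),$$
so that $\|e_0\|_2\le\gamma$. By (iv), choose $D_j$ with $\Omega^TD_j=0$, $\|D_j\|_2\le3\|e_j\|_2$ and $L(\Omega D_j^T+D_j\Omega^T)=e_j$. With $Y_{j+1}=Y_j+D_j$, we have
$$e_{j+1}=-L(Y_{j+1}Y_{j+1}^T-Y_jY_j^T).$$
If $\|e_i\|_2\le2^{-i}\gamma$ for $i\le j$, then $\|Y_j\|_2,\|Y_{j+1}\|_2\le6\gamma$. The matrix on the right has rank at most $2\ell$, so (ii) gives
$$\|e_{j+1}\|_2\le5\cdot12\gamma\cdot3\|e_j\|_2=\tfrac12\|e_j\|_2.$$
The iteration therefore converges. Its limit gives $Z=(\Omega+Y)(\Omega+Y)^T\in\mathcal R_\ell$ with $LZ=LR$ and $\operatorname{tr}Z\le2\ell$.

Now let $M\succeq0$ and $R=M-\mathrm{best}_{2r}(M)$. Then $\|R\|_2\le\tau_r(M)/r$ and $\|R\|_*\le\tau_r(M)$. After rescaling, the preceding step gives $Z\in\mathcal R_\ell$ with $LZ=LR$ and $\operatorname{tr}Z\le2K\tau_r(M)$; take $Z=0$ if $\tau_r(M)=0$. Thus $X=\mathrm{best}_{2r}(M)+Z$ satisfies
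$$X\in\mathcal R_k\cap(M+\ker L),\qquad\tau_{2r}(X)\le2K\tau_r(M).\tag{5.1}$$

For any $X\succeq0$ in $M+\ker L$, the difference $H=M-X$ is within nuclear distance $\tau_{2r}(M)+\tau_{2r}(X)$ of a matrix of rank at most $4r$. Hence $\|H\|_*\le2\sqrt r\|H\|_F+\tau_{2r}(M)+\tau_{2r}(X)$, and (i) gives
$$\|M-X\|_*\le2\tau_{2r}(M)+2\tau_{2r}(X).\tag{5.2}$$
In particular, $\tau_{2r}$ attains its minimum on $\mathcal R_k\cap(M+\ker L)$. Select one minimizer for each coset and call it $f(M)$.

Since $f(M)$ belongs to the coset and depends only on it, $f$ is exact. By (5.1) and (5.2), its error is at most $(4K+2)\tau_r(M)$. ∎

## 6. Concluding Remarks

The two properties that support SVD updating in [14], when required for every collection, leave only sketching and shifting as mechanisms for reducing a Gram matrix. For faithful rules with $m\ge k+2$, they force a fixed Nyström approximation on positive definite inputs.

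Our model allows arbitrary real documents and no memory beyond the reduced Gram matrix. We have not classified the rules that need to be exact only on nonnegative documents. Theorem 5.4 is an existence result with a large constant, and its rule is not claimed to be faithful or efficiently computable. It remains open how small $k/r$ can be for an accurate deterministic exact rule, and whether such a rule can also be faithful.
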